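# A Two-Thirds Power Law for Data Reuse in Kernel-Based Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based extremum-seeking control (ESC) fits an approximation of the steady-state cost to past measurements in order to save new ones. We determine how many measurements this can save in the worst case over kernels. The cost depends on $n$ parameters, need not be convex, and lies in a known ball of a reproducing kernel Hilbert space of functions with Lipschitz gradients. Where standard gradient-based ESC is guaranteed to succeed in $O(M)$ updates, our scheme needs $O(M^{2/3})$ updates of $n+1$ sufficiently accurate measurements each, up to an additive logarithm. The constants do not depend on $n$. In particular, $O(n\tau^{-4/3})$ measurements give a gradient of norm $\tau$, and convergence is superlinear under the Polyak–Łojasiewicz inequality until the measurement errors dominate. For both problems (the second in an explicit range of accuracies), we construct a kernel for which every deterministic scheme needs $\Omega(nM^{2/3})$ exact measurements, when $n$ is at least of order $M^{2/3}\log M$. Finally, schemes with short standard steps that certify all longer steps in advance, as existing kernel-based ESC does, can need $\Omega(M)$ measurements.

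## 1 Introduction

Extremum-seeking control (ESC) tunes the parameters of an unknown dynamical system using measurements of its performance. In sampled-data ESC (Teel and Popović, 2001; Khong et al., 2013), an input is held until the system has nearly settled, after which the output is read. Each reading costs time and often material, so the number of readings is a natural measure of efficiency.

Several approaches reuse old readings by fitting a model of the cost (Hunnekens et al., 2014; Poveda et al., 2021). Weekers et al. (2025) fit a function in a reproducing kernel Hilbert space (RKHS), and update the parameters without measuring whenever the data certify a decrease in cost. They prove stability and report a 40% saving in a simulation. This leaves open whether reuse improves the *order* of the number of measurements, and how large an improvement is possible.

Existing complexity results do not settle these questions. Global kernel methods have rates that deteriorate with the number of parameters $n$ (Bull, 2011). For local Bayesian optimization with exact readings, Wu et al. (2023) guarantee a gradient of norm $\tau$ after $O(n\tau^{-2})$ measurements, which is the rate of gradient descent; see arXiv:2612.31563 for a recent frequentist analysis. Under smoothness alone, the exponent $2$ is optimal in high dimension (Carmon et al., 2020), and lower bounds for function values carry an additional factor $n$ (Xia and Yuan, 2026; Peng et al., 2026). Even with Lipschitz derivatives of any order, deterministic gradient methods cannot beat the exponent $8/5$ (Carmon et al., 2021; see also Zhou, 2026). Gradient descent is likewise optimal under the Polyak–Łojasiewicz (PL) inequality (Yue et al., 2023).

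The main contribution of this work is to show that an RKHS norm bound changes these rates by a two-thirds power. We prove three results.

1. A scheme that uses the approximation of Weekers et al., but tests its steps afterwards, replaces the bound $O(nM)$ of standard ESC by $O(nM^{2/3})$, up to an additive logarithm (Theorem 9). This holds for every $n$ and every kernel with Lipschitz gradient features, including the squared exponential kernel, if the readings are sufficiently accurate.
2. In high dimension and in the worst case over kernels, no deterministic scheme improves this bound by more than a constant factor (Theorem 11 and Corollary 12). This covers stationary points, and PL costs over an explicit range of accuracies. Both the exponent and the factor $n$ are necessary.
3. Certifying long steps before taking them can forfeit the whole improvement (Theorem 15).

The upper bound uses a telescoping argument of the type behind the perceptron bound (Novikoff, 1962) and quasi-Newton convergence theory (Broyden et al., 1973). The closest rates we know come from online learning of Hessians (Jiang et al., 2023; Jiang and Mokhtari, 2023; Jiang et al., 2025). The last of these needs $O(n^{1/4}\tau^{-13/8})$ gradients for costs with Lipschitz Hessian. Regularized steps on an approximate cost were studied by Woodworth et al. (2023). The lower bound borrows the resisting oracle of Nemirovski and Yudin (1983), the chain idea of Carmon et al. (2020), and the decreasing scales of Yue et al. (2023). Its new ingredient is a chain that lies in a single Hilbert ball and still requires order $n$ readings at every link.

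Section 2 formulates the problem. Section 3 presents the scheme, and Section 4 analyzes it. Section 5 gives the lower bounds, and Section 6 concludes. We use the following notation.

- $\|\cdot\|$ is the Euclidean norm for vectors and the RKHS norm for functions.
- $e_1,e_2,\dots$ are the standard basis vectors.
- $c$ and $C$ are positive absolute constants whose values may change between occurrences.

## 2 Problem formulation

### 2.1 Considered class of dynamical systems

The system has input $\theta\in\mathbb R^n$, a scalar output, and an unknown steady-state input-output map $f:\mathbb R^n\to\mathbb R$. A *measurement* holds an input $\tilde\theta$ for a waiting time $T$ and then records the output $\tilde y$.

**Assumption 1.** For every bounded set of inputs and every $\bar\delta>0$, there is a waiting time $T$ such that all measurements in any sequence with inputs from this set satisfy $|\tilde y-f(\tilde\theta)|\le\bar\delta$.

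**Remark 2.** The stable nonlinear systems considered by Weekers et al. (2025) have this property. So do static maps, with zero error. Our lower bounds use static maps, so they do not rely on transients or noise.

### 2.2 Problem formulation

Let $\kappa$ be a positive definite kernel on $\mathbb R^n$ with RKHS $\mathcal H$, and let $\theta_0$ be the initial input. Write $V:=f-\inf f$.

**Assumption 3.** Positive constants $L,\Gamma,\Delta$ are known such that:

(i) every $g\in\mathcal H$ is differentiable and satisfies
$$\|\nabla g(\theta)-\nabla g(\theta')\|\le L\|g\|\,\|\theta-\theta'\|\quad\text{for all }\theta,\theta';\tag{1}$$

(ii) $f\in\mathcal H$, $\|f\|\le\Gamma$, and $V(\theta_0)\le\Delta$.

We put $\Lambda:=\Gamma L$, which is a Lipschitz constant for $\nabla f$. For length scale $\sigma$, (1) holds with $L=\sqrt3/\sigma^2$ for the squared exponential kernel and with $L=5/\sigma^2$ for the Matérn-$5/2$ kernel, in every dimension.

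We consider two goals. The first is to find a point with $\|\nabla f\|\le\tau$, for which no further assumption is needed. The second is to find a point with $V\le2\varepsilon$, where $0<\varepsilon<\Delta$. This requires a quantitative form of unimodality.

**Definition 4.** Let $\alpha:(0,\infty)\to(0,\infty)$ be nondecreasing. The cost *has gain $\alpha$* if
$$\|\nabla f(\theta)\|\ge\alpha(V(\theta))\quad\text{whenever }\varepsilon\le V(\theta)\le V(\theta_0)+\varepsilon.\tag{2}$$
In that case we define
$$M:=\Lambda\int_\varepsilon^\Delta\frac{dv}{\alpha(v)^2}.\tag{3}$$

By compactness, every coercive $C^1$ cost whose stationary points are all global minimizers has a gain. This is the situation considered by Weekers et al. The choice $\alpha(v)^2=2\mu v$ gives the PL inequality.

An exact gradient step with step size $1/\Lambda$ lowers $V$ by at least $\|\nabla f\|^2/(2\Lambda)$. Standard ESC with accurate finite differences therefore reaches the second goal in $O(1+M)$ updates. For the first goal, the same bound holds with $M=\Lambda\Delta/\tau^2$. These are the guarantees against which we compare.

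A *deterministic scheme* chooses each input, and finally an output $\hat\theta$, as a function of the preceding readings. It may know the kernel and all constants, and its memory and computation are unrestricted.

## 3 Extremum seeking with tested kernel-based updates

We first describe the approximation and its key property, and then use it to generate parameter updates.

### 3.1 Approximating the steady-state input-output map

Fix $0<\bar\delta\le\Delta/4$ and define
$$c_v:=2\sqrt{\bar\delta/\Lambda},\qquad\eta:=4\sqrt{n\Lambda\bar\delta}.\tag{4}$$
The *stencil at $\theta$* consists of the $n+1$ measurements at $\theta,\theta+c_ve_1,\dots,\theta+c_ve_n$. A function *fits* a dataset if it is within $\bar\delta$ of every reading in it.

Given the dataset $\mathcal D_k$ at iteration $k$, we use the approximation of Weekers et al. (2025):
$$m_k:=\operatorname*{arg\,min}\{\|m\|:\ m\in\mathcal H\text{ fits }\mathcal D_k\}.\tag{5}$$
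The feasible set is closed and convex, and it contains $f$. By the representer theorem, (5) is a finite quadratic program.

**Lemma 5.** *Suppose that Assumption 3 holds, all errors are at most $\bar\delta$, and $\mathcal D_k\subseteq\mathcal D_{k+1}$ for all $k$.*

*(i) If $g$ and $g'$ have norm at most $\Gamma$ and both fit a stencil at $\theta$, then $\|\nabla g(\theta)-\nabla g'(\theta)\|\le\eta$.*

*(ii) We have $\|m_k\|\le\Gamma$. The numbers $L_k:=L\|m_{k+1}-m_k\|$ satisfy*
$$\sum_{k\ge1}L_k^2\le\Lambda^2.\tag{6}$$

**Proof.** The difference $g-g'$ has a $2\Lambda$-Lipschitz gradient and magnitude at most $2\bar\delta$ on the stencil. Each of its partial derivatives at $\theta$ therefore has magnitude at most $4\bar\delta/c_v+\Lambda c_v=\eta/\sqrt n$. This proves (i).

Since $f$ is feasible in (5), $\|m_k\|\le\Gamma$. Since $m_{k+1}$ is also feasible, optimality gives $\langle m_k,m_{k+1}-m_k\rangle\ge0$. Hence
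$$\|m_{k+1}-m_k\|^2\le\|m_{k+1}\|^2-\|m_k\|^2,$$
and summing gives (6). □

The number $L_k$ bounds the curvature of the correction made to the model in iteration $k$. By (6), most of the first $k$ corrections have curvature $O(\Lambda/\sqrt k)$. Most steps can thus be about $\sqrt k$ times longer than the worst case allows, although we do not know in advance which ones.

### 3.2 Parameter updates based on the approximation

Algorithm 1 descends on $m_k$ without measuring and then tests the point it reaches.

**Algorithm 1** (Kernel-based ESC with tested updates).

1. Set $\hat\theta_1=\theta_0$. Let $\mathcal D_1$ be the stencil at $\theta_0$, and let $r_1$ be the reading at $\theta_0$.
2. For $k=1,2,\dots$:
   - (a) Compute $m_k$ from (5), and set $\lambda_k=8\Lambda/\sqrt k$ and $\zeta=\hat\theta_k$.
   - (b) As long as both
   $$\|\nabla m_k(\zeta)\|>2\eta+2\lambda_k\|\zeta-\hat\theta_k\|\quad\text{and}\quad\lambda_k\|\zeta-\hat\theta_k\|^2\le6\Delta,\tag{7}$$
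   replace $\zeta$ by $\zeta-\nabla m_k(\zeta)/(\Lambda+\lambda_k)$. Call the final point $\zeta_k$.
   - (c) Measure the stencil at $\zeta_k$ and add it to $\mathcal D_k$ to obtain $\mathcal D_{k+1}$. Let $r_k'$ be the reading at $\zeta_k$.
   - (d) If $r_k'<r_k$, set $(\hat\theta_{k+1},r_{k+1})=(\zeta_k,r_k')$. Otherwise, set $(\hat\theta_{k+1},r_{k+1})=(\hat\theta_k,r_k)$.

**Lemma 6.** *Under the conditions of Lemma 5, step (b) terminates, and $s_k:=\zeta_k-\hat\theta_k$ satisfies*
$$m_k(\zeta_k)\le m_k(\hat\theta_k)-\eta\|s_k\|-\tfrac12\lambda_k\|s_k\|^2.\tag{8}$$

**Proof.** Consider one step $d=-g/(\Lambda+\lambda_k)$ from $\zeta=\hat\theta_k+s$, where $g=\nabla m_k(\zeta)$. Since $\nabla m_k$ is $\Lambda$-Lipschitz, $m_k$ decreases by at least
$$\tfrac12\|g\|\|d\|+\tfrac12\lambda_k\|d\|^2\ge(\eta+\lambda_k\|s\|)\|d\|+\tfrac12\lambda_k\|d\|^2.$$
The right side bounds the increase in $\eta\|s\|+\frac12\lambda_k\|s\|^2$, so (8) follows by induction. Every step starts in a fixed ball and lowers $m_k$ by at least $2\eta^2/(\Lambda+\lambda_k)$. Hence there are finitely many steps. □

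**Remark 7.** A trial point may have a higher cost than the current optimizer state, but its distance from that state is bounded. Indeed,
$$\|s_k\|\le2\sqrt{6\Delta/\lambda_k}+\|\nabla m_k(\hat\theta_k)\|/\Lambda,\qquad\|\nabla m_k(\hat\theta_k)\|\le\eta+\sqrt{2\Lambda(\Delta+2\bar\delta)}.$$
For a given number of iterations, all inputs therefore lie in a ball known in advance. Assumption 1 then provides a single waiting time that keeps all errors below $\bar\delta$.

## 4 Convergence analysis

Call iteration $k$ *good* if $L_k\le\lambda_k/4$. The algorithm does not need to check this condition.

**Lemma 8.** *Under the conditions of Lemma 5, every good iteration satisfies $r_k'\le r_k+2\bar\delta$. If also $\|\nabla f(\zeta_k)\|\ge16\eta$, then*
$$r_k-r_k'\ge\frac{\|\nabla f(\zeta_k)\|^2}{27\lambda_k}.\tag{9}$$

**Proof.** See Appendix A. □

Combining this lemma with (6) gives the first main result.

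**Theorem 9.** *Suppose that Assumption 3 holds and that all errors are at most $\bar\delta\le\Delta/4$. Run $k\ge1$ iterations of Algorithm 1, which use $(n+1)(k+1)$ measurements.*

*(i) If $\tau\ge16\eta$ and*
$$k\ge150\,(\Lambda\Delta/\tau^2)^{2/3},$$
*then some trial point satisfies $\|\nabla f(\zeta_j)\|<\tau$ and $r_j'\le r_1+2\bar\delta$.*

*(ii) Suppose that $f$ has gain $\alpha$, that $4\bar\delta\le\varepsilon$, and that $16\eta\le\alpha(\varepsilon)$. Then $V(\hat\theta_{k+1})\le2\varepsilon$ whenever*
$$k\ge460\,M^{2/3}+8\log_2\frac{\alpha(\Delta)}{\alpha(\varepsilon)}.\tag{10}$$

*(iii) If, in (ii), $\alpha(v)^2=2\mu v$, then the same conclusion holds whenever*
$$\Big(1+\frac{\mu\sqrt k}{153\Lambda}\Big)^{k/4}\ge\frac\Delta\varepsilon.\tag{11}$$

**Proof.** See Appendix A. □

**Remark 10.** For (i), select among the trial points with $r_j'\le r_1+2\bar\delta$ one that minimizes $\|\nabla m_{k+1}(\zeta_j)\|$. By Lemma 5, its true gradient has norm below $\tau+2\eta$, and its cost is at most $f(\theta_0)+4\bar\delta$.

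The required accuracy, $\bar\delta=O(\tau^2/(n\Lambda))$, is of the order that standard forward differences require. The saving therefore does not come from longer waiting times.

Part (iii) gives superlinear convergence down to the level set by the errors, without convexity or a continuous Hessian.

## 5 Limits of data reuse

### 5.1 Optimality of the exponent and of the factor $n$

The next theorem shows that the bound of Theorem 9 cannot be improved under Assumption 3.

**Theorem 11.** *There are absolute constants $c,C>0$ with the following property. Let $\Gamma,L,\Delta,\mu,\varepsilon>0$, and put $B=\Lambda/\mu$ and $\ell=\ln(\Delta/\varepsilon)$. Suppose that*
$$C\le\ell\le B^2/C,\qquad n\ge C(B\ell)^{2/3}\ln(B\ell).\tag{12}$$
*Then there is a kernel on $\mathbb R^n$ satisfying (1) such that the following holds. For every deterministic scheme that makes at most $c\,n(B\ell)^{2/3}$ exact measurements, some cost $f$ satisfies Assumption 3, has a unique minimizer, and obeys*
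$$\|\nabla f(\theta)\|^2\ge2\mu V(\theta)\quad\text{for all }\theta,$$
*while the output of the scheme has $V(\hat\theta)>2\varepsilon$.*

**Proof.** See Appendix B. □

The hard cost is a chain of locks. Opening a lock requires finding a hidden direction in a large group of coordinates that all locks share, which takes order $n$ readings. Following that direction reveals a short key, which is stored in separate coordinates and activates the next lock. Each lock adds only a constant to the squared RKHS norm, matching the budget in (6).

Let $N^*$ be the least number of measurements with which a deterministic scheme can guarantee its goal, in the worst case over kernels satisfying (1). We take $\bar\delta$ small enough for Theorem 9 to apply.

**Corollary 12.** *The following bounds hold up to absolute constants.*

*(i) For PL costs and the goal $V\le2\varepsilon$, under (12),*
$$N^*=\Theta\Big(n\Big(\frac\Lambda\mu\ln\frac\Delta\varepsilon\Big)^{2/3}\Big).$$

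*(ii) For the goal $\|\nabla f\|\le\tau$, with $M=\Lambda\Delta/\tau^2\ge C$ and $n\ge CM^{2/3}\ln M$,*
$$N^*=\Theta\big(nM^{2/3}\big).$$

**Proof.** In (i), formula (3) gives $M=B\ell/2$. The logarithmic term in (10) is at most $6\ell\le6(B\ell)^{2/3}$. Theorems 9 and 11 therefore match.

In (ii), the upper bound follows from Theorem 9(i) and Remark 10. For the lower bound, apply Theorem 11 with $\ell$ a sufficiently large constant and $\mu=\tau^2/(4\varepsilon)$. Then $B=4e^{-\ell}M$, and the output satisfies $\|\nabla f(\hat\theta)\|^2>4\mu\varepsilon=\tau^2$. □

**Remark 13.** The kernel in Theorem 11 is constructed for the purpose. It depends on the problem parameters, but not on the scheme. The theorem does not assert that $2/3$ is optimal for a particular standard kernel, in low dimension, or for randomized schemes.

### 5.2 The cost of certifying updates

Algorithm 1 accepts the risk of unsuccessful trials. We now show that avoiding this risk can eliminate the improvement, already for $n=1$.

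**Definition 14.** A scheme is *cautious with reach $R$* if it measures only within distance $R$ of its optimizer state, and every change of that state is of one of two kinds:

- a *standard step*, which directly follows a measurement and moves the state downhill by at most $R$;
- a *certified step* $\theta\to\theta^+$, for which $g(\theta^+)\le g(\theta)$ for every $g\in\mathcal H$ that has $\|g\|\le\Gamma$ and fits the data.

Certified steps may have any length, and arbitrarily many may occur between measurements.

**Theorem 15.** *Let $n=1$, $M=\Lambda\Delta/\tau^2\ge13$, and $\vartheta\ge1$. There are a kernel and a cost with a unique stationary point, satisfying Assumption 3, for which every cautious scheme with reach $\vartheta\tau/\Lambda$ needs at least*
$$\frac{M}{78\vartheta}-1$$
*exact measurements to reach a state with $|f'|\le\tau$.*

**Proof.** See Appendix C. □

The kernel-based steps of Weekers et al. (2025) are certified in this sense, and the cost in the proof has $|f'|\le2\tau$. Theorem 15 therefore applies to their algorithm with central differences, dither amplitude at most $\vartheta\tau/\Lambda$, and standard optimizer gain at most $\vartheta/(2\Lambda)$. For fixed $\vartheta$, it needs $\Omega(M)$ measurements on this problem, whereas Algorithm 1 needs $O(M^{2/3})$.

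## 6 Conclusion

Under an RKHS norm bound and with sufficiently accurate readings, data reuse reduces the measurement guarantee of ESC from order $nM$ to order $nM^{2/3}$, up to an additive logarithm and without convexity. For stationary points, and for PL costs in the range (12), this is optimal among deterministic schemes in high dimension and in the worst case over kernels. The improvement relies on testing long steps, since certifying them in advance can restore the linear dependence on $M$.

Two questions remain open: the exact dimension-free exponent for the squared exponential kernel, and whether randomization can reduce the factor $n$.

## Appendix A. Proofs of Lemma 8 and Theorem 9

**Proof of Lemma 8.** Write $s=s_k$, $\lambda=\lambda_k$, and $d=m_{k+1}-m_k$. Both models fit the stencil at $\hat\theta_k$, so $\|\nabla d(\hat\theta_k)\|\le\eta$. In a good iteration, $\nabla d$ is $\lambda/4$-Lipschitz. Thus
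$$d(\zeta_k)-d(\hat\theta_k)\le\eta\|s\|+\tfrac18\lambda\|s\|^2,\qquad\|\nabla d(\zeta_k)\|\le\eta+\tfrac14\lambda\|s\|.$$
Add the first inequality to (8). Since $m_{k+1}$ fits both $r_k$ and $r_k'$, we obtain
$$r_k-r_k'\ge\tfrac38\lambda\|s\|^2-2\bar\delta.\tag{A.1}$$
This proves the first claim.

We also have $r_k-r_k'\le\Delta+2\bar\delta$, so (A.1) gives $\lambda\|s\|^2\le16\Delta/3<6\Delta$. The inner loop therefore stopped because the first condition in (7) failed. Both $f$ and $m_{k+1}$ fit the stencil at $\zeta_k$, and hence
$$\|\nabla f(\zeta_k)\|\le\eta+\|\nabla m_k(\zeta_k)\|+\|\nabla d(\zeta_k)\|\le4\eta+\tfrac94\lambda\|s\|.$$
If $G:=\|\nabla f(\zeta_k)\|\ge16\eta$, this implies $\lambda\|s\|\ge G/3$. Moreover, (4) and $\lambda\le8\Lambda$ give $2\bar\delta\lambda\le\eta^2$. Substituting in (A.1) yields
$$\lambda(r_k-r_k')\ge G^2/24-G^2/256\ge G^2/27.\qquad\square$$

**Proof of Theorem 9.**

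*Step 1: Many iterations are good.* An iteration $j\le k$ that is not good has $L_j^2>4\Lambda^2/k$. By (6), there are fewer than $k/4$ of these. The set $\mathcal G$ of good iterations in $(k/2,k]$ therefore has more than $k/4$ elements.

For $j\in\mathcal G$ we have $27\lambda_j\le306\Lambda/\sqrt k$. Lemma 8 then gives
$$r_j-r_{j+1}\ge\frac{\sqrt k}{306\Lambda}\|\nabla f(\zeta_j)\|^2\quad\text{if }\|\nabla f(\zeta_j)\|\ge16\eta.\tag{A.2}$$
For every $j\in\mathcal G$, it also gives $r_j'\le r_1+2\bar\delta$, and hence $V(\zeta_j)\le V(\theta_0)+4\bar\delta$.

*Step 2: Part (i).* Suppose that $\|\nabla f(\zeta_j)\|\ge\tau$ for all $j\in\mathcal G$. The sequence $r_j$ is nonincreasing, so summing (A.2) gives
$$\frac{k^{3/2}\tau^2}{1224\Lambda}\le\Delta+2\bar\delta\le\tfrac32\Delta.$$
This contradicts the choice of $k$, because $1836^{2/3}<150$.

*Step 3: Parts (ii) and (iii).* Put $W_j=r_j-\inf f-\bar\delta$. This sequence is nonincreasing, and $W_j\le V(\hat\theta_j)\le W_j+2\bar\delta$.

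Suppose that $V(\hat\theta_{k+1})>2\varepsilon$. Then $W_1,\dots,W_{k+1}\in(\varepsilon,\Delta]$. For $j\in\mathcal G$, we have $W_{j+1}\le V(\zeta_j)\le V(\theta_0)+\varepsilon$. Therefore (2) and (A.2) apply and give
$$W_j-W_{j+1}\ge\frac{\sqrt k}{306\Lambda}\,\alpha(W_{j+1})^2.\tag{A.3}$$

At most $\log_2(\alpha(\Delta)/\alpha(\varepsilon))$ indices satisfy $\alpha(W_j)>2\alpha(W_{j+1})$. Every other $j\in\mathcal G$ satisfies
$$\Lambda\int_{W_{j+1}}^{W_j}\frac{dv}{\alpha(v)^2}\ge\frac{\sqrt k}{1224}.$$
Consequently,
$$\frac k4<\log_2\frac{\alpha(\Delta)}{\alpha(\varepsilon)}+\frac{1224M}{\sqrt k}.$$
Under (10), each term on the right is at most $k/8$. This contradiction proves (ii).

In the PL case, (A.3) becomes $W_j\ge(1+\mu\sqrt k/(153\Lambda))W_{j+1}$. Multiplying over $j\in\mathcal G$ contradicts (11), which proves (iii). □

## Appendix B. Proof of Theorem 11

We construct a normalized family of costs and a kernel whose RKHS contains them. We then prove the PL inequality, select a hard cost for a given scheme, and rescale.

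*Step 1: The costs.* Fix integers $K\ge1$, $S\ge2$, $p\ge512$, and $q$ such that
$$n=p+S(1+Kq),\qquad2^q>nKS.$$
Take $\theta_0=0$ and $h_i=2^{1-i}$. Split the input as
$$\theta=(u,x_1,\dots,x_S),\qquad x_i=h_i(t_i,z_{i1},\dots,z_{iK}),$$
where $u\in\mathbb R^p$, $t_i\in\mathbb R$, and $z_{ij}\in\mathbb R^q$. Put $u_i=u/h_i$. We call $x_i$ the $i$-th *block* and order the pairs $(i,j)$ lexicographically.

Fix a smooth nonincreasing function $\beta$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and has $|\beta'|\le2$. For a vector $\xi$ with $\|\xi\|\le16$, in either $\mathbb R^q$ or $\mathbb R^p$, define
$$a_\xi(z)=\beta(\|z-\xi\|),\qquad\hat a_\xi(z)=\beta(\|z-\xi\|/2),$$
$$\phi(z)=\beta(\|z\|/100)\,z,\qquad P_\xi(z)=3200+\xi^\top\phi(z).$$
Then $0\le P_\xi\le6400$ and $\|\nabla P_\xi\|\le80$. Also, $\nabla P_\xi(z)=\xi$ for $\|z\|\le100$.

Let $\omega(t)=\beta(4|t|)$. Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(t)=\max\{-1,\min\{4t,1\}\}$, and put $\chi(t)=1+\Psi(t+1)-\Psi(t)$. Then $0\le\chi\le2$, the derivative $\chi'$ is supported in $[-5/4,1/4]$, and
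$$\Psi(t)-\sum_{j=1}^J\chi(t-j)=\Psi(t-J)-J.\tag{B.1}$$

Let $\Xi$ be a maximal $8$-separated subset of the ball of radius $16$ in $\mathbb R^q$. Comparing volumes gives $|\Xi|\ge2^q$. A cost is specified by choosing, for each $(i,j)$,

- a key $\xi_{ij}\in\Xi$;
- a center $b_{ij}\in\{8e_1,\dots,8e_p\}$;
- a vector $v_{ij}\in\mathbb R^p$ with $\|v_{ij}-b_{ij}\|\le1/2$.

Write $a_{ij}=a_{\xi_{ij}}(z_{ij})$ and $\hat a_{ij}=\hat a_{\xi_{ij}}(z_{ij})$. We use the conventions $a_{10}=1$, $a_{i0}=a_{i-1,K}$ for $i>1$, and $a_{i,K+1}=0$. With $C_0=2\cdot10^5$, define
$$
\begin{aligned}
w_{ij}&=\omega(t_i-j+1)\prod_{l<i}\omega(t_l-K),\\
g_{ij}&=1-(1-\hat a_{ij})(1-a_{i,j+1})\big(1-w_{ij}a_{i,j-1}a_{b_{ij}}(u_i)\big),\\
G_{ij}&=C_0a_{ij}\chi(t_i-j)+g_{ij}P_{\xi_{ij}}(z_{ij})+w_{ij}a_{i,j-1}P_{v_{ij}}(u_i),\\
F_i&=\tfrac12\sum_j\|z_{ij}\|^2+C_0\Psi(t_i)+\tfrac12\operatorname{dist}(t_i,[-1,K+1])^2.
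\end{aligned}
$$
The cost is
$$f=\tfrac12\|u\|^2+\sum_{i=1}^Sh_i^2\Big(F_i-\sum_{j=1}^KG_{ij}\Big).\tag{B.2}$$

We will use two properties repeatedly.

- At any point, at most one *window* $w_{ij}$ is nonzero, and all derivatives of the other windows vanish. Indeed, $w_{ij}\ne0$ requires $|t_i-j+1|<1/2$, while every window in a later block requires $t_i>K-1/2$.
- We have $0\le G_{ij}\le C$, and $G_{ij}$ is nondecreasing in each of $a_{i,j-1}$, $a_{ij}$, $a_{i,j+1}$, and $a_{b_{ij}}(u_i)$.

*Step 2: The kernel.* Define the vector-valued maps
$$Z(z)=\big(1,\ \phi(z),\ (a_\xi(z))_{\xi\in\Xi},\ (\hat a_\xi(z)P_\xi(z))_{\xi\in\Xi}\big),$$
$$U(u)=\big(1,\ \phi(u),\ (a_{8e_l}(u))_{l\le p}\big).$$
Bumps with different centers are nonzero on disjoint sets. Hence $Z$, $U$, and their first two derivatives are bounded in operator norm by absolute constants. Set
$$
\begin{aligned}
\Phi'_{ij}&=(1,\chi(t_i-j))\otimes Z(z_{ij})\otimes Z(z_{i,j+1}),\\
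\Phi''_{ij}&=w_{ij}\,U(u_i)\otimes Z(z_{i,j-1})\otimes Z(z_{ij})\otimes Z(z_{i,j+1}).
\end{aligned}
$$
Here $z_{i0}=z_{i-1,K}$, and factors that do not exist are omitted.

Let $\Phi$ list the function $\frac12\|u\|^2+\sum_ih_i^2F_i$ together with all $h_i^2\Phi'_{ij}$ and $h_i^2\Phi''_{ij}$. Define $\kappa(\theta,\theta')=\Phi(\theta)^\top\Phi(\theta')$. This kernel does not depend on the chosen keys, centers, or vectors.

Expanding $g_{ij}$ shows that $G_{ij}$ is a linear functional of $(\Phi'_{ij},\Phi''_{ij})$ with norm at most $C$. Therefore
$$\|f\|\le C\sqrt{KS}.\tag{B.3}$$

The map $\Phi$ is $C^1$ and piecewise $C^2$. To obtain (1) with $L=C$, it suffices to show that $\|D^2\Phi[d,d']\|\le C\|d\|\|d'\|$. We check the three types of entries.

- The first entry has a bounded Hessian.
- At most one $h_i^2\Phi''_{ij}$ contributes at any point. Its second derivative is bounded by $C$, because $\sum_{l\le i}h_l^{-1}\le2/h_i$.
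- We have $\|D^2(h_i^2\Phi'_{ij})[d,d']\|\le C\|d_{(ij)}\|\|d'\|$. Here $d_{(ij)}$ consists of the components of $d$ belonging to $z_{ij}$ and $z_{i,j+1}$, and also to $t_i$ if $t_i-j\in[-5/4,1/4]$. Each component occurs in at most two of the $d_{(ij)}$.

Summing squares proves the bound.

*Step 3: The minimum.* Put
$$F_i^*=-C_0K-\sum_j\big(3200+\tfrac12\|\xi_{ij}\|^2\big).$$
For every $z$, we have $\frac12\|z\|^2-P_\xi(z)\ge-3200-\frac12\|\xi\|^2$. Together with (B.1), this gives
$$F_i-\sum_jG_{ij}\ge F_i^*+C_0\Psi(t_i-K)-6400\sum_jw_{ij}\ge F_i^*.$$
The last inequality holds because a nonzero window in block $i$ implies $\Psi(t_i-K)\ge3/8$.

Equality holds for all $i$ at the point given by $u=0$, $t_i=K$, and $z_{ij}=\xi_{ij}$. Thus $\min f=\sum_ih_i^2F_i^*$. Since $f(0)\le0$,
$$V(0)\le CK.\tag{B.4}$$

If $a_{Sj}=0$ for all $j$, then $F_S-\sum_jG_{Sj}\ge F_S^*+C_0K-6400$. Consequently,
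$$a_{S1}=\dots=a_{SK}=0\quad\Longrightarrow\quad V(\theta)\ge Kh_S^2.\tag{B.5}$$

*Step 4: The PL inequality.* Call block $i$ *settled* if $|t_i-K|<1/4$ and $\|z_{ij}-\xi_{ij}\|<1/2$ for all $j$. We claim that
$$\|\nabla f(\theta)\|<h_i/2\quad\Longrightarrow\quad\text{blocks }1,\dots,i\text{ are settled}.\tag{B.6}$$
By induction, we may assume that the earlier blocks are settled. The hypothesis implies that the partial gradients of $f/h_i^2$ with respect to $z_{ij}$, $t_i$, and $u_i$ have norm below $1/2$.

(a) Suppose that one of the following holds:
$$\|z_{ij}-\xi_{ij}\|<2,\qquad a_{i,j+1}=1,\qquad w_{ij}a_{i,j-1}a_{b_{ij}}(u_i)=1.$$
Then $g_{ij}=1$, and its derivative with respect to $z_{ij}$ vanishes. Write $z=z_{ij}$ and $\xi=\xi_{ij}$. By the monotonicity noted in Step 1, the partial gradient equals
$$z-\nabla P_\xi(z)+\gamma(z-\xi),$$
where $\gamma\ge0$ accounts for the dependence through $a_{ij}$ and vanishes if $\|z-\xi\|\ge2$.

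If $\|z\|>100$, this vector has norm at least $20$, which is impossible. Otherwise it equals $(1+\gamma)(z-\xi)$. Hence $\|z-\xi\|<1/2$ and $a_{ij}=1$.

In particular, $a_{ij}>0$ implies $a_{ij}=1$, and $a_{i,j+1}=1$ implies $a_{ij}=1$. So there is $J\in\{0,\dots,K\}$ such that $a_{ij}=1$ for $j\le J$ and $a_{ij}=0$ for $j>J$.

(b) By (B.1), the partial derivative with respect to $t_i$ is the sum of three terms. The first is $C_0\Psi'(t_i-J)$. The second comes from the distance function and is either zero or has the sign of $t_i-J$. The third comes from at most one window, in a block $l\ge i$, and has magnitude at most $8\cdot12800$. The choice of $C_0$ therefore forces $|t_i-J|<1/4$.

(c) Suppose that $J<K$. Then $w_{i,J+1}=1$ and $a_{iJ}=1$, and all other windows vanish. With $b=b_{i,J+1}$ and $v=v_{i,J+1}$, the partial gradient with respect to $u_i$ is
$$u_i-\nabla P_v(u_i)+\gamma(u_i-b),\qquad\gamma\ge0.$$
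As in (a), $\|u_i\|>100$ is impossible, so $\nabla P_v(u_i)=v$. If $\|u_i-b\|>1$, the component of this gradient along $u_i-b$ exceeds $1/2$, because $\|v-b\|\le1/2$. Hence $a_b(u_i)=1$. Part (a) now gives $a_{i,J+1}=1$, a contradiction. Thus $J=K$, which proves (B.6).

Now let $i$ be the largest index with $\|\nabla f(\theta)\|<h_i/2$, or $i=0$ if there is none. We bound the contributions to $V$ separately.

- For $l\le i$, block $l$ is settled, and the terms of all other blocks are locally constant in $x_l$. Its contribution is
$$h_l^2\Big(2C_0(t_l-K)^2+\tfrac12\sum_j\|z_{lj}-\xi_{lj}\|^2\Big)\le\tfrac12\|\nabla_{x_l}f\|^2.$$
- For $l>i$, we use $F_l\le C\|\nabla F_l\|^2+CK$, where this gradient is taken in $(t_l,z_{l1},\dots,z_{lK})$. The $G$-terms contribute at most $Ch_l$ to the gradient of $f$ in each of the $K+1$ parts of $x_l$. Block $l$ therefore contributes at most $C\|\nabla_{x_l}f\|^2+CKh_l^2$ to $V$.
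- Only windows in blocks after $i$ can be nonzero. Thus $\|u\|\le\|\nabla_uf\|+Ch_{i+1}$, where the last term is absent if $i=S$.

If $i<S$, then $h_{i+1}\le2\|\nabla f\|$. Adding the contributions gives, in all cases,
$$V(\theta)\le CK\|\nabla f(\theta)\|^2.\tag{B.7}$$
The case $i=S$ also shows that the minimizer is unique.

*Step 5: Selecting a hard cost.* Let $r=\lfloor p/256\rfloor$. Consider a deterministic scheme with fewer than $rK(S-1)$ measurements, and count its output as one last query. Divide the queries into consecutive stages of $r$ queries, indexed by the pairs $(i,j)$. The stages after the scheme stops are empty.

During stage $(i,j)$, answer queries using (B.2) with the following substitutions:

- $a_{i'j'}=\hat a_{i'j'}=0$ for all $(i',j')\ge(i,j)$;
- $a_{b_{ij}}(u_i)=0$ in $g_{ij}$;
- $P_{v_{ij}}=3200$ in $G_{ij}$.

These answers depend only on the choices made for earlier pairs.

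At the end of the stage, let $\Pi$ be the orthogonal projection onto the span of the $u$-components of its queries. Since $\operatorname{tr}\Pi\le p/256$, some basis vector $e$ has $\|\Pi e\|\le1/16$. Choose
$$b_{ij}=8e,\qquad v_{ij}=b_{ij}-\Pi b_{ij}.$$
Every query of the stage satisfies $v_{ij}^\top u_i=0$, so $P_{v_{ij}}(u_i)=3200$. It also satisfies $\|u_i-b_{ij}\|\ge\|v_{ij}\|-1/2\ge7$, so $a_{b_{ij}}(u_i)=0$.

Choose $\xi_{ij}\in\Xi$ at distance at least $4$ from the $z_{ij}$-component of every query made so far. This is possible because each query excludes at most one key and $|\Xi|>nKS$.

All substitutions are then correct for the final cost, so that cost produces exactly the answers given. The output belongs to a stage before $(S,1)$. By (B.5),
$$V(\hat\theta)\ge K4^{1-S}.\tag{B.8}$$

*Step 6: Scaling.* By Steps 2–4, there is an absolute constant $C_*\ge1$ such that the normalized problem has a norm bound $\Gamma_0$ and kernel constant $L_0$ with
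$$\Gamma_0L_0=C_*\sqrt{KS},\qquad V(0)\le C_*K,\qquad\|\nabla f\|^2\ge\frac{2V}{C_*K}.$$
Choose
$$S=\lfloor\ell/2\rfloor,\qquad K=\Big\lfloor\Big(\frac{B^2}{C_*^4S}\Big)^{1/3}\Big\rfloor,\qquad q=\lfloor\log_2(nKS)\rfloor+1.$$
If the constant in (12) is large enough, then $S\ge2$, $K\ge1$, and $p\ge\max\{512,n/2\}$. Moreover, $rK(S-1)\ge c\,n(B\ell)^{2/3}$.

Put $A=\Delta/(C_*K)$ and $\rho^2=A\Gamma_0L_0/\Lambda$. Replace $f$ by $Af(\cdot/\rho)$ and $\kappa$ by $(A\Gamma_0/\Gamma)^2\kappa(\cdot/\rho,\cdot/\rho)$. Assumption 3 then holds with the prescribed $\Gamma,L,\Delta$. The PL constant becomes
$$\frac{\Lambda}{C_*^2K^{3/2}S^{1/2}}\ge\mu.$$
Finally, (B.8) becomes $V(\hat\theta)\ge4^{1-S}\Delta/C_*$. This exceeds $2e^{-\ell}\Delta=2\varepsilon$ when $\ell\ge C$. □

## Appendix C. Proof of Theorem 15

By rescaling the input, the cost, and the kernel, we may assume that $\theta_0=0$, $\tau=1/2$, $\Gamma=\sqrt2$, and $L=\sqrt5$. Then $\Delta=M/(4\sqrt{10})\ge M/13$, and the reach is at most $\vartheta$.

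Define $f$ by $f(\Delta)=0$ and $f'(\theta)=\max\{-1,\min\{\theta-\Delta,1\}\}$. For each integer $j\ge0$, define
$$\rho_j(\theta)=\begin{cases}0,&\theta\le j,\\(\theta-j)^2,&j\le\theta\le j+1,\\2(\theta-j)-1,&\theta\ge j+1.\end{cases}$$
Take
$$\kappa(\theta,\theta')=f(\theta)f(\theta')+\sum_{j\ge0}\rho_j(\theta)\rho_j(\theta').$$
Since $(f'')^2+\sum_j(\rho_j'')^2\le5$ almost everywhere, (1) holds. Both $f$ and every $f+\rho_j$ have norm at most $\Gamma$, and $V(0)\le\Delta$.

Until it passes $\Delta-1$, the optimizer state can move only to the right. Let $\theta$ be the state at a measurement, and let $\theta'\in[\theta,\theta+\vartheta]$ be the state after the standard step, if one is taken. Put $j=\lceil\theta+\vartheta\rceil$. All inputs measured so far are at most $j$, so $g=f+\rho_j$ fits the data exactly.

Every state $\theta^+$ reached by certified steps before the next measurement therefore satisfies $g(\theta^+)\le g(\theta')=f(\theta')$. Since $|f'|\le1$ and $\rho_j(\theta^+)\ge2(\theta^+-j)-1$, it follows that
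$$0\ge-(\theta^+-\theta')+2(\theta^+-j)-1\ge(\theta^+-\theta')-2\vartheta-3.$$
Thus the state advances by at most $3\vartheta+3\le6\vartheta$ per measurement. Before the first measurement, the same argument with $j=0$ bounds the advance by $1$.

A state with $|f'|\le1/2$ lies beyond $\Delta-1$. Reaching it takes at least $(\Delta-2)/(6\vartheta)\ge M/(78\vartheta)-1$ measurements. □
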